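# Optimal Error Propagation in Approximate Policy Iteration with Soft-max Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider approximate policy iteration in a discounted MDP with $A$ actions and effective horizon $H=1/(1-\gamma)$, where every policy is evaluated up to an error $\epsilon$. The classical bound on the loss is of order $\epsilon H^2$, and it is tight for greedy improvement. Known remedies carry information across many iterations. We determine, up to a universal constant, the best loss attainable when the next policy is computed state by state from the *latest estimate alone*, by any fixed shift-invariant rule. Soft-max improvement, with its entropy included as a bonus in the evaluation, has asymptotic loss at most $\epsilon\sqrt{2H^3\log A}$. No rule improves on the better of soft-max and greedy by more than a constant factor. The bonus is essential: without one, every rule loses $\Omega(\epsilon H^2/\log H)$ for small $\epsilon$. We also obtain the optimal loss for periodic policies of every period, and for general error sets, where it is governed by sequential Rademacher complexity. Finally, we show that the gap between greedy and soft-max improvement persists under unbiased Monte Carlo evaluation.

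## 1 Introduction

Many reinforcement learning (RL) algorithms alternate between estimating the $Q$-function of the current policy and extracting a better policy from the estimate. Rollout methods, least-squares policy iteration (Lagoudakis and Parr, 2003), and soft actor-critic (Haarnoja et al., 2018) all have this form. The estimates are inexact, because of sampling or function approximation. A basic task is therefore to understand how much the iteration amplifies their errors.

For the greedy step the answer is classical. Errors of size $\epsilon$ lead to a loss of order $\epsilon H^2$, and an example shows that this order is attained (Bertsekas and Tsitsiklis, 1996). This is a factor $H$ more than the loss of acting greedily on an $\epsilon$-accurate estimate of the optimal $Q$-function. The extra factor can be reduced by using memory. Scherrer and Lesner (2012) cycle through the last $m$ greedy policies and obtain order $\epsilon H/(1-\gamma^m)$, which is about $\epsilon H^2/m$ for $m\le H$. This bound is also tight (Lesner and Scherrer, 2015).

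Both tightness examples are specific to the greedy step. In practice that step is often softened, and soft updates have been observed to help under noise (Fox et al., 2016). However, the existing error-propagation bounds for entropy-regularized policy iteration are still of order $\epsilon H^2$ (Geist et al., 2019; Cen et al., 2022). This leaves the following question.

> *Can a different improvement step beat the $\epsilon H^2$ bound without additional memory, and what is the best that such a step can achieve?*

**Our Contribution**: We consider all rules that map the estimated action values at a state to a distribution over actions and a scalar bonus for that state. We require only that the output is unchanged when a constant is added to all the action values. Let $N=1/(1-\gamma^m)$, so that $N=H$ for stationary policies.

- We show that soft-max improvement with an entropy bonus has asymptotic loss at most $\epsilon H\sqrt{2N\log A}$. The previous bounds are of order $\epsilon HN$. For stationary policies, the exponent of the horizon drops from $2$ to $3/2$.
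- We prove a matching lower bound for every rule and all $\gamma\ge1/2$, $m$, $A$ and $\epsilon$. It assumes no continuity, monotonicity, or convexity. To our knowledge, it is the first lower bound of this kind that covers a general class of improvement steps.
- We show that randomizing the policy is not enough. A rule without a bonus can improve on greedy by at most a factor $O(\log(eN))$.
- We extend the characterization to general error sets, and the upper bound to mean-square errors. We also prove that, with $M$ independent rollouts per estimate, greedy improvement can lose order $H^3/\sqrt M$, whereas soft-max improvement loses $\tilde O(H^{5/2}/\sqrt M)$.

**Related Literature**: A loss of order $\epsilon H$ is attainable when the new policy depends on a long stretch of the past. Examples are conservative mixtures (Kakade and Langford, 2002), sums of past $Q$-functions (Abbasi-Yadkori et al., 2019; Vieillard et al., 2020a), and updates that keep the old action unless another is clearly better (Weisz et al., 2022). Vieillard et al. (2020b) store the previous policy inside the $Q$-function through an action-dependent reward. These methods lie outside our class, and we do not improve on their guarantees. Scherrer (2014) compares the memory and accuracy of several policy iteration schemes. Perkins and Precup (2002) prove convergence for sufficiently smooth improvement rules, without a bound on the loss.

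Our proofs use several known ideas. Tuning a soft-max temperature to balance accuracy against smoothness is standard (Nesterov, 2005; Epasto et al., 2020; and, in RL, Ghosh, 2023). Grill et al. (2019) and Tiapkin et al. (2023) exploit the second-order effect of errors under entropy regularization to obtain sample complexity bounds. Our upper bound combines this effect with the argument of Scherrer and Lesner (2012). The link between smooth potentials and martingales goes back to Pisier (1975), and is central in online learning (Srebro et al., 2011; Rakhlin et al., 2015). Our main new step is a converse, which shows that every rule with a small loss must be both accurate and smooth.

## 2 Approximate Policy Iteration

**The Model**: We consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with $A=|\mathcal A|\ge2$, rewards $r(x,a)\in[-1,1]$, and $\gamma\in[1/2,1)$. We fix an integer $m\ge1$ and write
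$$H=\frac1{1-\gamma},\qquad N=\frac1{1-\gamma^m}.$$
For $V:\mathcal S\to\mathbb R$, let $Q[V](x,a)=r(x,a)+\gamma\sum_{x'}P(x'|x,a)V(x')$. The Bellman operator is $\mathcal TV(x)=\max_aQ[V](x,a)$, and $V^*$ is its fixed point.

**Policy and Value Function**: A *decision rule* $d=(\pi,b)$ consists of a policy $\pi:\mathcal S\to\Delta(\mathcal A)$ and a bonus $b:\mathcal S\to\mathbb R$. Its operator is
$$\mathcal T_dV(x)=b(x)+\langle\pi(\cdot|x),Q[V](x,\cdot)\rangle .$$
At iteration $k$, the algorithm holds $d_k,\dots,d_{k-m+1}$. Its output $\sigma_k$ plays $\pi_k,\pi_{k-1},\dots,\pi_{k-m+1}$ in this order and then repeats. The value of $\sigma_k$ *with* bonuses is the fixed point $V_k$ of $\mathcal T_{d_k}\cdots\mathcal T_{d_{k-m+1}}$. Its true value, *without* bonuses, is denoted by $V^{\sigma_k}$. Ordinary policy iteration is the case $m=1$.

**Information Structure**: The algorithm sees the MDP only through inexact evaluations.

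**Assumption 1.** At iteration $k$, the algorithm receives $\hat Q_k=Q[V_k]+e_k$, where $\|e_k\|_\infty\le\epsilon$ and $\epsilon>0$.

**Definition 1.** An *improvement rule* is a pair of maps $f:\mathbb R^A\to\Delta(\mathcal A)$ and $g:\mathbb R^A\to\mathbb R$ such that $f(q+c\mathbf1)=f(q)$ and $g(q+c\mathbf1)=g(q)$ for all $q\in\mathbb R^A$ and $c\in\mathbb R$. It may depend on $\gamma,m,A$ and $\epsilon$. It is *bonus-free* if $g\equiv0$.

The greedy rule, its mixtures with the uniform distribution, and the Boltzmann rule are bonus-free. Regularized policy iteration with Shannon or Tsallis entropy corresponds to a rule with a bonus.

**Learning Metric**: Performance is always measured in the original, unregularized MDP.

**Definition 2.** The loss at iteration $k$ is $\mathrm{Loss}(k)=\|V^*-V^{\sigma_k}\|_\infty$.

## 3 Proposed Algorithm

**Algorithm 1: Policy iteration with period $m$ and rule $(f,g)$**

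1. **Initialization:** choose any policies $\pi_0,\dots,\pi_{1-m}$, with zero bonuses.
2. **For** $k=0,1,2,\dots$:
   - Obtain the estimate $\hat Q_k$ of $Q[V_k]$.
   - Set $\pi_{k+1}(\cdot|x)=f(\hat Q_k(x,\cdot))$ and $b_{k+1}(x)=g(\hat Q_k(x,\cdot))$.
   - Store $d_{k+1}=(\pi_{k+1},b_{k+1})$ and discard $d_{k-m+1}$.

The update need not be carried out at every state, since $d_{k+1}$ can be computed on demand from $\hat Q_k$. Thus $m$ stored estimates represent the output policy.

We use the *soft-max rule* with parameter $\alpha>0$:
$$f_a(q)=\frac{\exp(\alpha q_a)}{\sum_{a'}\exp(\alpha q_{a'})},\qquad g(q)=-\frac1\alpha\sum_af_a(q)\log f_a(q).\tag{1}$$
For $m=1$, this is the soft policy iteration of Haarnoja et al. (2018). What is new is the choice of $\alpha$ and the resulting guarantee. For a fixed number of actions, the right temperature $1/\alpha$ is about $\sqrt N$ times the evaluation error.

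## 4 Analysis

### 4.1 Main Results

**Theorem 1.** Under Assumption 1, Algorithm 1 with the rule (1) and $\alpha=\epsilon^{-1}\sqrt{2\log(A)/N}$ satisfies, for every $k$,
$$\mathrm{Loss}(k)\le\epsilon H\sqrt{2N\log A}+2H\gamma^k .$$

The greedy rule satisfies the same bound with first term $2\epsilon HN$, and the loss never exceeds $2H$. Define
$$\Lambda=\min\{N,\sqrt{N\log A}\}.$$
The better of the two rules then has asymptotic loss at most $2H\min\{1,\epsilon\Lambda\}$. The next theorem shows that this is optimal.

By an *instance* we mean an MDP with at most $4(\lceil2H\rceil+m)+1$ states, together with an admissible error sequence $(e_k)$ that is fixed in advance and has period $2m$.

**Theorem 2.** For every improvement rule there is an instance on which, for every initialization and all sufficiently large $k$,
$$\mathrm{Loss}(k)>\frac{H}{1100}\min\{1,\epsilon\Lambda\}.$$

For stationary policies, a fixed number of actions, and $\epsilon\le H^{-1/2}$, the optimal loss is therefore $\Theta(\epsilon H^{3/2})$. For $m\le H$ and small $\epsilon$, it is $\Theta(\epsilon H\sqrt{H/m})$. In particular, one soft-max policy has the same order of guarantee as a cycle of $\sqrt H$ greedy policies. The lower bound holds at every late iteration, so it also applies to the best late iterate.

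**Theorem 3.** For every bonus-free rule there is an instance on which, for every initialization and all sufficiently large $k$,
$$\mathrm{Loss}(k)>\frac H{600}\min\Big\{1,\frac{\epsilon N}{1+\log N}\Big\}.$$

Hence the Boltzmann policy with an ordinary critic does not obtain the rate of Theorem 1 at any temperature. The entropy has to be included in the evaluation.

### 4.2 Outline of the Proof

We attach two functions to a rule $(f,g)$:
$$\Phi(q)=g(q)+\langle f(q),q\rangle,\qquad B(q,q')=\Phi(q)-g(q')-\langle f(q'),q\rangle .\tag{2}$$
Here $\Phi(q)$ is the value assigned to a state whose action values are $q$. The quantity $B(q,q')$ is the value lost when the rule is shown $q'$ instead of $q$.

We state both key lemmas for errors $e_k(x,\cdot)$ in a set $\mathcal E\subset\mathbb R^A$ that is bounded, symmetric, and contains $0$. Assumption 1 is the case $\mathcal E=[-\epsilon,\epsilon]^A$.

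**Upper Bound**: Inaccuracy and lack of smoothness enter the loss with different weights.

**Lemma 1.** Suppose that, for all $q,q'\in\mathbb R^A$ and $e\in\mathcal E$,
$$\max q\le\Phi(q)\le\max q+\tau,\qquad B(q,q')\ge0,\qquad B(q,q+e)\le\theta .$$
Then $\mathrm{Loss}(k)\le H(\tau+N\theta)+2H\gamma^k$.

**Why Does Soft-max Help?** The greedy rule has $\tau=0$ and $\theta=2\epsilon$, so all of its error falls on the more expensive term. The soft-max rule has $\tau=\log(A)/\alpha$ and $\theta=\alpha\epsilon^2/2$. Balancing $\tau$ against $N\theta$ gives Theorem 1.

**Lower Bound**: We say that an instance *defeats* a rule at level $\tau$ if, for every initialization, $\mathrm{Loss}(k)>H\tau$ for all large $k$. A rule is *$\tau$-robust* if no instance defeats it at level $\tau$. Let $\mathcal Q=\{q\in\mathbb R^A:\max q-\min q\le1/2\}$.

**Lemma 2.** Let $0<\tau\le1/256$, and let $(f,g)$ be $\tau$-robust. Then:

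(a) $\max q-\langle f(q+e),q\rangle\le\tau$ for all $q\in\mathcal Q$ and $e\in\mathcal E$.

(b) Any two values of $\Phi(q)-\max q$ on $\mathcal Q$ differ by at most $8\tau$.

(c) $|B(q,q+e)|\le128\tau/(N-1)$ whenever $e\in\mathcal E$ and $q,q+e\in\mathcal Q$.

Part (c) is the main step, and we describe it for $m=1$. If an error changes the one-step value of a state by $\theta$, then alternating errors make the value of an absorbing state oscillate by about $H\theta$. We attach such states as exits to a long corridor that pays a small reward at each step. By (a), the rule takes an exit whenever it looks good. By the next evaluation, the value of that exit has dropped. The corridor then looks unprofitable from every earlier position, so the rule keeps taking exits and forgoes the reward of about $H$ steps.

Parts (b) and (c) say that $\Phi$ is close to the maximum, up to a constant, and has small second differences. These two properties conflict unless $\tau\gtrsim\min\{1,\epsilon\Lambda\}$, which gives Theorem 2.

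**Why Is the Bonus Needed?** Without a bonus, $B(q,q')=\langle f(q)-f(q'),q\rangle$. At an action gap of order $t\epsilon$, part (c) then lets the policy move by only $O(\tau/(Nt\epsilon))$ when the gap grows by order $\epsilon$. These movements form a harmonic sum, which must reach a constant because of (a). This gives Theorem 3.

**Remark 1.** The bonus changes the function that has to be estimated. In Theorem 1 it lies in $[0,1]$ whenever the bound is nontrivial, so the range of the returns grows by only a constant factor. With function approximation, Assumption 1 concerns the $Q$-function that includes the bonus.

## 5 Other Error Models

**General Error Sets**: Let $\xi_1,\xi_2,\dots$ be independent uniform signs. An *$\mathcal E$-martingale* is a process $Z_t=\sum_{i\le t}\xi_iv_i$, where each $v_i\in\mathcal E$ is a function of $\xi_1,\dots,\xi_{i-1}$. The sequential Rademacher complexity (Rakhlin et al., 2015) is
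$$R_n(\mathcal E)=\sup_Z\ \mathbb E\max_aZ_n(a).$$

**Theorem 4.** Let $\mathcal E$ be bounded, symmetric, and contain $0$. Put $n=\lceil N\rceil$ and $R=R_n(\mathcal E)$, and let rules depend on $\mathcal E$.

(a) Some rule satisfies $\mathrm{Loss}(k)\le3HR+2H\gamma^k$ in every MDP, for all errors in $\mathcal E$.

(b) If $R>0$ and $\mathcal E\subset[-\frac1{4n},\frac1{4n}]^A$, then every rule is defeated at level $R/400$.

**Mean-square Errors**: Fix state distributions $\mu$ and $\nu$. Suppose that, starting from $\mu$, the state distribution after $t$ steps is at most $c(t)\nu$ under every sequence of policies. Let $C=(1-\gamma)^2\sum_{t\ge0}(t+1)\gamma^tc(t)$. The standard bounds for greedy improvement are of order $\epsilon\sqrt CH^2$ (Munos, 2003; Lazaric et al., 2012).

**Proposition 1.** Let $m=1$, and suppose that $\mathbb E_{x\sim\nu}\max_ae_k(x,a)^2\le\epsilon^2$ for all $k$. The rule (1) with $\alpha=\epsilon^{-1}\sqrt{2\log(A)/(CH)}$ satisfies
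$$\mathbb E_{x\sim\mu}[V^*(x)-V^{\sigma_k}(x)]\le\epsilon\sqrt{2CH^3\log A}+2H\gamma^k .$$

**Monte Carlo Errors**: The errors in Theorems 2 and 3 are chosen by an adversary. One may hope that greedy improvement does better when the errors are independent and unbiased. The next result rules this out.

**Theorem 5.** Let $m=1$, and let each $\hat Q_k(x,a)$ be the average of $M$ fresh, independent, untruncated discounted returns, including bonuses.

(a) Fix $K\ge1$ and $p\in(0,1)$, and let $\iota=\log(2|\mathcal S|AK/p)$. For a suitable $\alpha$, the rule (1) satisfies, with probability at least $1-p$,
$$\mathrm{Loss}(K)\le3\sqrt{2H^5\iota\log(A)/M}+2H\gamma^K .$$

(b) There is an absolute constant $H_0$ such that, for all $H\ge H_0$ and $M\ge H^4$, some two-action MDP with $O(H\log H)$ states has the following property. For every initialization and every $K>\lceil2H\rceil$, the greedy rule satisfies, with probability at least $0.9$,
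$$\mathrm{Loss}(K)\ge\frac{H^3}{6000\sqrt M}.$$

Here the evaluation error is $\tilde O(H/\sqrt M)$. Thus sampling noise alone attains the classical $\epsilon H^2$ bound, up to logarithmic factors.

## 6 Conclusion and Future Work

We have determined the optimal error amplification of policy iteration over all fixed, state-wise, shift-invariant improvement rules. For stationary policies and a fixed action set it is $\Theta(H^{3/2})$, and soft policy iteration attains it. Without a bonus in the evaluation it is $H^2$, up to a logarithmic factor.

We do not know whether that logarithmic factor can be removed from Theorem 3. Our lower bounds also do not cover rules that change between iterations, or that combine several past estimates into one stationary policy. Another open question is whether $H^{5/2}$ is optimal among all rules under Monte Carlo evaluation.

---

# Appendix

**Notations**: Inequalities between functions are pointwise. From (2),
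$$B(q,q')=\Phi(q)-\Phi(q')-\langle f(q'),q-q'\rangle .\tag{3}$$
Also, $\Phi(q+c\mathbf1)=\Phi(q)+c$. Hence $\Phi(q)-\max q$ and $B(q,q+e)$ are unchanged when a constant is added to $q$.

## A Preliminary Results

A *loop state with reward $q$* is a state at which every action $a$ pays $q_a$ and returns to the same state.

**Lemma 3.** (a) Let $o$ be a loop state with reward $q$, and let $e_{t-1}(o,\cdot)=e$. Then $d_t$ has policy $f(q+e)$ and bonus $g(q+e)$ at $o$.

(b) For a fixed error sequence, adding a constant to $g$ changes neither $B$ nor any policy $\pi_k$.

*Proof.* For (a), we have $\hat Q_{t-1}(o,\cdot)=q+e+\gamma V_{t-1}(o)\mathbf1$, and the rule ignores the last term.

For (b), the claim about $B$ follows from (2). Suppose that the policies up to iteration $k$ are unchanged, and that each bonus has changed by a constant function. Then $V_k$ and $\hat Q_k$ change by constant functions. So $\pi_{k+1}$ is unchanged and $b_{k+1}$ changes by a constant function. The claim follows by induction. ∎

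**Lemma 4.** Let $F:\mathbb R^A\to\mathbb R$ be convex, with $\max q\le F(q)\le\max q+\tau$. Then some improvement rule has $\Phi=F$ and $B\ge0$.

*Proof.* Let $\lambda$ be a subgradient of $F$ at some point. Apply the subgradient inequality at $sv$ and let $s\to\infty$. This gives $\langle\lambda,v\rangle\le\max v$ for every $v$, so $\lambda\in\Delta(\mathcal A)$.

Since all subgradients have coordinate sum one, $F(q+c\mathbf1)=F(q)+c$. We can therefore choose subgradients $f(q)$ in a shift-invariant way. Put $g(q)=F(q)-\langle f(q),q\rangle$. Then $\Phi=F$, and $B\ge0$ by (3). ∎

## B Upper Bounds

### B.1 Proof of Lemma 1

Define $\mathcal T_\Phi V(x)=\Phi(Q[V](x,\cdot))$. Since $\Phi\ge\max$, we have $\mathcal T_\Phi V\ge\mathcal TV$.

Every decision rule $d$ used by the algorithm satisfies $\mathcal T_dV\le\mathcal T_\Phi V$ for all $V$. For the initial rules this holds because their bonuses are zero. For the later ones it is the condition $B\ge0$. Moreover, the condition $B(q,q+e)\le\theta$ gives
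$$\mathcal T_{d_{k+1}}V_k\ge\mathcal T_\Phi V_k-\theta .\tag{4}$$

Let $\Gamma=\mathcal T_{d_{k+1}}\cdots\mathcal T_{d_{k-m+2}}$, whose fixed point is $V_{k+1}$. Let $U=\mathcal T_{d_{k-m+1}}V_k$. By the fixed-point equation of $V_k$ and (4),
$$\Gamma U=\mathcal T_{d_{k+1}}V_k\ge\mathcal T_\Phi V_k-\theta\ge U-\theta .$$
The operator $\Gamma$ is monotone, and $\Gamma(V-c)=\Gamma V-\gamma^mc$ for constants $c$. Thus $\Gamma^{j+1}U\ge\Gamma^jU-\gamma^{mj}\theta$ for all $j\ge0$. Summing over $j\ge1$,
$$V_{k+1}\ge\Gamma U-(N-1)\theta\ge\mathcal TV_k-N\theta .$$

Let $c_k=\max_x(V^*(x)-V_k(x))$. The last inequality gives $c_{k+1}\le\gamma c_k+N\theta$. Since $c_0\le2H$, we obtain $c_k\le2H\gamma^k+HN\theta$.

Finally, $B(0,q)\ge0$ means that $g(q)\le\Phi(0)\le\tau$. All bonuses are therefore at most $\tau$, and $V^{\sigma_k}\ge V_k-H\tau$. ∎

### B.2 Proof of Theorem 1

For the rule (1), $\Phi(q)=\alpha^{-1}\log\sum_a\exp(\alpha q_a)$ and $f=\nabla\Phi$. Hence $\max q\le\Phi(q)\le\max q+\log(A)/\alpha$. For all $q$ and $e$,
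$$e^\top\nabla^2\Phi(q)e=\alpha\operatorname{Var}_{a\sim f(q)}(e_a)\in[0,\alpha\|e\|_\infty^2].$$
By (3) and Taylor's theorem,
$$0\le B(q,q+e)\le\alpha\|e\|_\infty^2/2 .\tag{5}$$
Lemma 1 now gives
$$\mathrm{Loss}(k)\le H\Big(\frac{\log A}\alpha+\frac{N\alpha\epsilon^2}2\Big)+2H\gamma^k .$$
Substituting the stated $\alpha$ completes the proof. ∎

### B.3 Proof of Proposition 1

Let $\theta_k(x)=\alpha\max_ae_k(x,a)^2/2$. Let $P_k$ and $P_*$ be the transition matrices of $\pi_k$ and of an optimal policy. By (5), and since $V_k=\mathcal T_{d_k}V_k\le\mathcal T_\Phi V_k$,
$$\mathcal T_{d_{k+1}}V_k\ge\mathcal T_\Phi V_k-\theta_k\ge\max\{V_k,\mathcal TV_k\}-\theta_k .$$
Therefore
$$V_{k+1}=\mathcal T_{d_{k+1}}V_k+\sum_{j\ge1}(\gamma P_{k+1})^j(\mathcal T_{d_{k+1}}V_k-V_k)\ge\mathcal TV_k-\sum_{j\ge0}(\gamma P_{k+1})^j\theta_k .$$
We use $V^*-\mathcal TV_k\le\gamma P_*(V^*-V_k)$ and iterate:
$$V^*-V_k\le2H\gamma^k+\sum_{i=0}^{k-1}\sum_{j\ge0}\gamma^{i+j}P_*^iP_{k-i}^j\theta_{k-i-1}.$$
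The expectation under $\mu$ of the $(i,j)$ term is at most $\gamma^{i+j}c(i+j)\alpha\epsilon^2/2$. So the double sum contributes at most $CH^2\alpha\epsilon^2/2$. Removing the bonus costs at most $H\log(A)/\alpha$. The stated $\alpha$ gives the bound. ∎

## C Proof of Lemma 2

### C.1 Proof Outline

For each part, we assume that it fails and construct an instance that defeats the rule. Part (a) uses one state, part (b) uses three, and part (c) uses the corridor. By shifting, we may assume that each given vector $q\in\mathcal Q$ used as a loop reward has $\max q=0$. Its entries then lie in $[-1/2,0]$.

We use the following consequence of (a), with $e=0$, in the other two parts.

> $(\star)$ If the entries of a vector take two values that differ by $s\in(0,1/2]$, then $f$ puts total probability at most $\tau/s$ on the actions with the smaller value.

### C.2 Proof of Part (a)

Take a single loop state with reward $q$ and constant error $e$. By Lemma 3, for all $k\ge m$,
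$$\mathrm{Loss}(k)=H\big(\max q-\langle f(q+e),q\rangle\big).$$
This instance defeats the rule unless (a) holds. ∎

### C.3 Proof of Part (b)

Suppose that $q,q'\in\mathcal Q$ have maximum $0$ and that $D=\Phi(q)-\Phi(q')>8\tau$. Define $\eta$ by $\gamma\eta HD=8\tau$. Then $\gamma\eta<1-\gamma$, and so $\eta<1$.

The MDP has loop states $o$ and $o'$ with rewards $q$ and $q'$, and one further state $z$. At $z$:

- Action $1$ pays $-4\tau$. It moves to $o$ with probability $\eta$ and otherwise stays at $z$.
- Every other action pays $0$. It moves to $o'$ with probability $\eta$ and otherwise stays at $z$.

All errors are zero. All rewards are nonpositive, and $V^*(z)=0$.

For $k\ge m$, we have $V_k(o)-V_k(o')=HD$. So at $z$, action $1$ appears better than the others by $-4\tau+\gamma\eta HD=4\tau$. By $(\star)$, every $\pi_t$ with $t>m$ plays action $1$ at $z$ with probability at least $3/4$. For $k\ge2m$ this gives
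$$V^{\sigma_k}(z)\le-\frac{3\tau}{1-\gamma+\gamma\eta}\le-\frac32H\tau .$$
Thus the instance defeats the rule. ∎

### C.4 Proof of Part (c)

Suppose that $e\in\mathcal E$, that $q,q+e\in\mathcal Q$ with $\max q=0$, and that
$$\theta:=|B(q,q+e)|>\frac{128\tau}{N-1}.$$

**Step 1: Normalization.** Let $\psi(v)=g(q+v)+\langle f(q+v),q\rangle$. By Lemma 3(a), this is the one-step reward plus bonus at a loop state with reward $q$, under a decision rule computed with error $v$.

We have $\psi(0)-\psi(e)=B(q,q+e)$. So we can name the vectors $0$ and $e$ as $e^+$ and $e^-$, in some order, such that $\psi(e^+)-\psi(e^-)=\theta$. By Lemma 3(b), we may add a constant to $g$ so that
$$\psi(e^-)=0,\qquad\psi(e^+)=\theta .$$
Then $g(q+e^-)=-\langle f(q+e^-),q\rangle\in[0,\tau]$ by (a). For every $u\in\mathcal Q$,
$$g(u)=[\Phi(u)-\max u]+[\max u-\langle f(u),u\rangle].$$
By (b) and (a), any two values of $g$ on $\mathcal Q$ differ by at most $9\tau$. Hence
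$$|g(u)|\le10\tau\qquad\text{for all }u\in\mathcal Q.\tag{6}$$

**Step 2: The instance.** Set
$$\delta=32\tau,\qquad\eta=\frac{4\delta}{(N-1)\theta}<1,\qquad L=\lceil2H\rceil+m .$$
For $i=1,\dots,L$, layer $i$ consists of two states $x_{i,0}$ and $x_{i,1}$. There is a loop state $o_{i,j}$ for each $x_{i,j}$, and one more loop state $o$. All loop states have reward $q$. Layer $0$ is $\{o\}$. In total there are $4L+1$ states. At $x_{i,j}$:

- Action $1$ (*leave*) pays $0$. It moves to $o_{i,j}$ with probability $\eta$, and otherwise to $o$.
- Every other action (*continue*) pays $\delta$. It moves to a uniformly random state of layer $i-1$.

The error is always $0$ at $x_{i,j}$ and always $e^-$ at $o$. At $o_{i,j}$, we set
$$e_{t-1}(o_{i,j},\cdot)=\begin{cases}e^+&\text{if }t\equiv i+jm\pmod{2m},\\ e^-&\text{otherwise.}\end{cases}$$

**Step 3: The value of leaving.** Let $[i]_k$ be the largest integer $t\le k$ with $t\equiv i\pmod m$. Let $V_k^{(i)}$ be the value, with bonuses, of the cycle held at iteration $k$ when it is started from $d_{[i]_k}$. Then $V_k^{(i)}$ depends on $i$ only modulo $m$, and
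$$V_k^{(i)}=\mathcal T_{d_{[i]_k}}V_k^{(i-1)},\qquad V_k^{(k)}=V_k .$$

Let $y_k(i,j)$ and $w_k(i)$ be the values of leaving and of continuing in the vector $Q[V_k^{(i-1)}](x_{i,j},\cdot)$. The second does not depend on $j$. If $t\equiv i\pmod m$, then $V_{t-1}=V_{t-1}^{(i-1)}$. So at $x_{i,j}$, the decision rule $d_t$ is computed from the vector
$$\big(y_{t-1}(i,j),\,w_{t-1}(i),\dots,w_{t-1}(i)\big).\tag{7}$$

Let $k\ge m$, so that the initial rules have been discarded. The value of $o$ is then $0$. At $o_{i,j}$, every stored rule earns reward plus bonus $0$, except that $d_{[i]_k}$ earns $\theta$ when $[i]_k\equiv i+jm\pmod{2m}$. In $V_k^{(i-1)}$, that rule is used at times $m-1,2m-1,\dots$. Since
$$\gamma\eta\cdot\frac{\gamma^{m-1}\theta}{1-\gamma^m}=\eta(N-1)\theta=4\delta,$$
we obtain
$$y_k(i,j)=\begin{cases}4\delta&\text{if }[i]_k\equiv i+jm\pmod{2m},\\0&\text{otherwise.}\end{cases}\tag{8}$$
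Thus exactly one of the two exits of layer $i$ has value $4\delta$. The two exits swap values at each iteration congruent to $i$ modulo $m$.

**Step 4: The value of continuing.** We prove by induction on $i$ that
$$w_k(i)\in[\delta/2,3\delta]\qquad\text{for all }k\ge im .\tag{9}$$
For $i=1$, we have $w_k(1)=\delta$.

Assume (9) for $i$. Let $k\ge(i+1)m$ and $t=[i]_k$, so that $t-1\ge im$. The vector (7) lies in $\mathcal Q$, because $4\delta\le1/2$. By (6), the bonuses of $d_t$ in layer $i$ are at most $10\tau$ in absolute value.

Since $[i]_{t-1}=t-m$, equation (8) gives $y_{t-1}(i,j)=4\delta-y_k(i,j)$. Write $w=w_k(i)$. We treat the two states of layer $i$ in turn.

- *The state with $y_k(i,j)=0$.* In (7), leaving was better by at least $\delta$. By $(\star)$, $d_t$ continues with probability at most $\tau/\delta=1/32$. Since $0\le w\le3\delta$, we have $V_k^{(i)}(x_{i,j})\in[-10\tau,13\tau]$.
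- *The state with $y_k(i,j)=4\delta$.* In (7), continuing was better by at least $\delta/2$. By $(\star)$, $d_t$ leaves with probability at most $2\tau/\delta$. Since $0\le4\delta-w\le7\delta/2$, we have $V_k^{(i)}(x_{i,j})\in[w-10\tau,w+17\tau]$.

The average $\bar v$ of these two values satisfies
$$\bar v\in[w/2-10\tau,\ w/2+15\tau]\subset[-2\tau,63\tau].$$
If $i<L$, then $w_k(i+1)=\delta+\gamma\bar v\in[30\tau,95\tau]\subset[\delta/2,3\delta]$. This proves (9).

**Step 5: The loss.** Let $k\ge(L+1)m$, and choose $i\in\{L-m+1,\dots,L\}$ with $i\equiv k\pmod m$. Start $\sigma_k$ from a uniformly random state of layer $i$. If it reaches layer $i'\ge1$, it does so at a uniformly random state, and it uses $d_{[i']_k}$ there.

By Step 4, it continues from each layer with probability at most $(1+1/32)/2=33/64$. The expected number of times it continues is therefore at most $33/31<5/4$. All other rewards are nonpositive. So the average of $V^{\sigma_k}$ over layer $i$ is at most $5\delta/4$.

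On the other hand, consider the policy that always continues and then plays the best action at $o$. It earns $\delta H(1-\gamma^i)\ge3\delta H/4$, because $i\ge2H$. Since $H\ge2$,
$$\mathrm{Loss}(k)\ge\delta\Big(\frac{3H}4-\frac54\Big)\ge\frac{\delta H}8=4H\tau .$$
No step used the initialization, so the instance defeats the rule. ∎

## D Lower Bounds

In each proof we fix $\tau\le1/256$, assume that the rule is $\tau$-robust, and derive a contradiction. We write $\bar\theta=128\tau/(N-1)$.

Let $e\in\mathcal E\cap\mathcal Q$. Apply Lemma 2(a) to $q=e$ with error $-e$, and to $q=-e$ with error $e$. Adding the two inequalities gives
$$\max e-\min e\le2\tau .\tag{10}$$
For $\mathcal E=[-\epsilon,\epsilon]^A$, this implies $\min\{\epsilon,1/4\}\le\tau$, and hence
$$\epsilon\le\tau .\tag{11}$$

### D.1 Proof of Theorem 2

Let $\tau=\min\{1,\epsilon\Lambda\}/1100$. If $N<2$, then $\tau<\epsilon$, which contradicts (11). So assume $N\ge2$, which gives $N\bar\theta\le256\tau$. Set
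$$\ell=\lfloor\min\{\log_2A,N\}\rfloor,\qquad s=\lfloor\sqrt{N/\ell}\rfloor,\qquad\epsilon'=\min\Big\{\epsilon,\frac1{4s\ell}\Big\}.$$
Then $\ell,s\ge1$ and $\ell s^2\le N$. Also $s\ell\ge\sqrt{N\ell}/2\ge\Lambda/4$.

Since $2^\ell\le A$, we can choose $u_1,\dots,u_\ell\in\{\pm1\}^A$ such that $(u_1(a),\dots,u_\ell(a))$ takes every sign pattern as $a$ varies. For $t\in\{-s,\dots,s\}^\ell$, let $q(t)=\epsilon'\sum_jt_ju_j$. Then
$$\max q(t)=-\min q(t)=\epsilon'\sum_j|t_j|\le1/4,$$
so $q(t)\in\mathcal Q$.

If $|t_j|<s$, then (3) and Lemma 2(c) give
$$\Phi(q(t)+\epsilon'u_j)+\Phi(q(t)-\epsilon'u_j)-2\Phi(q(t))\le2\bar\theta .$$
Thus $\Phi(q(t))-\bar\theta\sum_jt_j^2$ has nonpositive second differences in each coordinate. We average over $t_j=\pm s$, one coordinate at a time, and obtain
$$2^{-\ell}\sum_{t\in\{\pm s\}^\ell}\Phi(q(t))-\Phi(0)\le\ell s^2\bar\theta\le256\tau .$$
By Lemma 2(b), the left side is at least $\epsilon's\ell-8\tau$. Hence $\epsilon's\ell\le264\tau$. But
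$$\epsilon's\ell=\min\{\epsilon s\ell,1/4\}\ge\min\{1,\epsilon\Lambda\}/4=275\tau,$$
which is a contradiction. ∎

### D.2 Proof of Theorem 3

Let $\tau=\min\{1,\epsilon N/(1+\log N)\}/600$. As before, (11) excludes $N<2$, so $\bar\theta\le256\tau/N$. Let $s=\lceil2\tau/\epsilon\rceil$. By (11), $s\le3\tau/\epsilon\le N$.

Choose a nonconstant $u\in\{\pm1\}^A$ with $\langle f(0),u\rangle\le0$, which is possible after changing the sign of $u$. Define $\chi(t)=\langle f(t\epsilon u),u\rangle$ for $t=0,\dots,s$. All the vectors $t\epsilon u$ lie in $\mathcal Q$, since $2s\epsilon\le6\tau$.

Lemma 2(a) gives $s\epsilon(1-\chi(s))\le\tau$, so $\chi(s)\ge1/2$. Since $g\equiv0$, Lemma 2(c) gives
$$t\epsilon\,(\chi(t)-\chi(t-1))=B(t\epsilon u,(t-1)\epsilon u)\le\bar\theta\qquad(1\le t\le s).$$
Dividing by $t\epsilon$ and summing,
$$\frac12\le\chi(s)-\chi(0)\le\frac{\bar\theta}\epsilon(1+\log s)\le\frac{256\tau(1+\log N)}{\epsilon N}\le\frac{256}{600},$$
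which is a contradiction. ∎

## E Proof of Theorem 4

**Part (a).** Define
$$F(q)=\sup_{Z,T}\ \mathbb E\Big[\max(q+Z_T)-\frac RnT\Big],$$
where $Z$ ranges over $\mathcal E$-martingales and $T$ over bounded stopping times. This is a supremum of convex functions of $q$. Taking $T=0$ gives $F(q)\ge\max q$.

For an upper bound, split $Z_T$ into blocks of $n$ increments. Since $0\in\mathcal E$, each block of the stopped process is an $\mathcal E$-martingale conditionally on the past. The block that starts after time $jn$ vanishes unless $T>jn$. The maximum is subadditive, so
$$\mathbb E\max Z_T\le R\sum_{j\ge0}\Pr(T>jn)\le R\,(1+\mathbb ET/n).$$
Hence $F(q)\le\max q+R$. By Lemma 4, some rule has $\Phi=F$ and $B\ge0$.

Fix $e\in\mathcal E$. Consider the process that first takes the step $\xi_1e$ and then follows a nearly optimal pair $(Z,T)$ for $q+\xi_1e$. It shows that
$$F(q)\ge\tfrac12\big(F(q+e)+F(q-e)\big)-R/n .$$
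By (3), $B(q+e,q)+B(q-e,q)\le2R/n$. Both terms are nonnegative, so each is at most $2R/n$. As $q$ is arbitrary, Lemma 1 applies with $\tau=R$ and $\theta=2R/n$. Since $N\le n$, part (a) follows.

**Part (b).** Suppose that a rule is $\tau$-robust for $\tau=R/400$. The assumption on $\mathcal E$ gives $R\le1/4$, so $\tau\le1/256$. It also ensures that every $\mathcal E$-martingale stays in $\mathcal Q$ up to time $n$.

If $N<2$, then $n=2$. By (10),
$$R\le2R_1(\mathcal E)=\sup_{e\in\mathcal E}(\max e-\min e)\le2\tau,$$
which is a contradiction.

If $N\ge2$, then $n\le3(N-1)$. For $t\le n$, (3) and Lemma 2(c) give
$$\Phi(Z_t)-\Phi(Z_{t-1})\le\langle f(Z_{t-1}),Z_t-Z_{t-1}\rangle+\frac{128\tau}{N-1}.$$
The inner product has mean zero, so $\mathbb E\Phi(Z_n)-\Phi(0)\le384\tau$. By Lemma 2(b), $\mathbb E\max Z_n\le392\tau$. Taking the supremum over $Z$ gives $R\le392\tau<R$, again a contradiction. ∎

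## F Proof of Theorem 5

### F.1 Soft-max Improvement

Let $\epsilon=3H\sqrt{\iota/M}$, and choose $\alpha$ as in Theorem 1. The first term of the claimed bound equals $2H\log(A)/\alpha$. So the claim is trivial if $\log(A)/\alpha>1$.

Otherwise, all bonuses lie in $[0,1]$ and all returns lie in $[-H,2H]$. By Hoeffding's inequality and a union bound, with probability at least $1-p$ we have $\|e_k\|_\infty\le\epsilon$ for all $k<K$. Theorem 1 then gives (a). ∎

### F.2 Why Does the Noise Not Average Out?

**The MDP.** We use a corridor whose exits fluctuate at random. Let $L=\lceil2H\rceil$ and $J=\lceil800\log(120L^2)\rceil$. Set
$$\kappa=\frac H{100\sqrt M},\qquad D=\frac{\gamma\kappa}{1-\gamma^2}\in\Big[\frac{\kappa H}3,\frac{\kappa H}2\Big],\qquad\delta=\frac D{10}.$$
Since $M\ge H^4$, both $\kappa$ and $\delta$ are at most $1$.

There are three absorbing states, with rewards $+1$, $-1$ and $0$. The last one forms layer $0$. Each of the layers $1,\dots,L$ has $J$ states. At a state $x$ of layer $i\ge1$:

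- *Continuing* pays $\delta$ and moves to a uniformly random state of layer $i-1$.
- *Leaving* pays $0$ and moves to a state $o_x$ that belongs to $x$ alone.

The two actions at $o_x$ pay $+\kappa$ and $-\kappa$. Under either action, the process stays at $o_x$ with probability $\gamma$. Otherwise it moves to the $+1$ state or the $-1$ state, with equal probability.

For $k\ge1$, let $\zeta_k(x)\in\{\pm1\}$ be the sign of the reward that $\pi_k$ chooses at $o_x$. Under $\pi_k$, leaving from $x$ has value $\zeta_k(x)D$.

**The signs are nearly uniform.** Condition on $\pi_{k-1}$ and on everything before it. The difference between the two estimates at $o_x$ is an average of $M$ i.i.d. variables. They have mean $2\kappa$ and deviate from it by at most $4H$.

Let $T$ be the absorption time of one rollout from $o_x$. Given $T$, the return contains the independent symmetric term $\pm\gamma^TH$. So each return has variance at least
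$$H^2\,\mathbb E\gamma^{2T}=\frac{H^2\gamma^2}{1+\gamma+\gamma^2}\ge\frac{H^2}7 .$$
The i.i.d. differences therefore have standard deviation $\varsigma\ge H\sqrt{2/7}$. By the Berry–Esseen theorem, for $H\ge30$ and any tie-breaking,
$$\Big|\Pr(\zeta_k(x)=1\mid\text{past})-\frac12\Big|\le\frac{2\kappa\sqrt M}{\varsigma\sqrt{2\pi}}+\frac{4H}{\varsigma\sqrt M}\le0.025 .$$
Given the past, these signs are independent across $x$.

**The good event.** Consider the following conditions, for every layer $i\ge1$ and every $k$ with $K-L<k\le K$.

1. At most a fraction $0.6$ of the states $x$ in layer $i$ have $\zeta_{k-1}(x)=-1$.
2. The average over layer $i$ of $\mathbb 1\{\zeta_{k-1}(x)=1\}\zeta_k(x)$ is at most $0.1$ in absolute value.
3. Every entry of $\hat Q_{k-1}$ in layer $i$ has error less than $D/4$.

Here $k-1\ge1$, because $K>L$. By Hoeffding's inequality and a union bound, conditions 1 and 2 fail with total probability at most $3L^2e^{-J/800}\le0.05$.

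The returns lie in $[-H,H]$, so condition 3 fails with probability at most
$$4JL^2\exp\Big(-\frac{MD^2}{32H^2}\Big)\le4JL^2\exp\Big(-\frac{H^2}{32\cdot300^2}\Big).$$
This is at most $0.05$ for $H\ge H_0$. Assume from now on that all the conditions hold.

**The induction.** Let $w_k(i)$ be the value under $\pi_k$ of continuing from layer $i$, and let $\bar v_k(i)$ be the average of $V_k$ over layer $i$. We claim that
$$|w_k(i)|\le D/2\qquad\text{for }K-L+i-1\le k\le K .$$
For $i=1$ this holds because $w_k(1)=\delta$.

Assume the claim for $i$, and let $K-L+i\le k\le K$. At iteration $k-1$, the two action values at a state $x$ of layer $i$ differ by at least $D/2$. By condition 3, $\pi_k$ leaves at $x$ exactly when $\zeta_{k-1}(x)=1$. Conditions 1 and 2 then give
$$|\bar v_k(i)|\le0.1D+0.6\cdot\frac D2=0.4D .$$
If $i<L$, it follows that $|w_k(i+1)|=|\delta+\gamma\bar v_k(i)|\le D/2$, which proves the claim. For $i=L$ and $k=K$, the same computation gives $\bar v_K(L)\le0.4D$.

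Always continuing from layer $L$ earns $\delta H(1-\gamma^L)\ge3\delta H/4$. Hence, for $H\ge16$,
$$\mathrm{Loss}(K)\ge D(0.075H-0.4)\ge\frac{DH}{20}\ge\frac{H^3}{6000\sqrt M}.\qquad∎$$

## G Supporting Results

Appendix F uses the following two standard inequalities.

**Lemma 5 (Hoeffding).** Let $\bar X$ be the average of $M$ independent random variables, each lying in an interval of length $c$. Then $\Pr(\bar X-\mathbb E\bar X\ge t)\le\exp(-2Mt^2/c^2)$ for all $t>0$. The same bound holds for the lower tail.

**Lemma 6 (Berry–Esseen).** Let $\bar X$ be the average of $M$ i.i.d. copies of a random variable $X$ with standard deviation $\varsigma>0$. The distribution function of $\sqrt M(\bar X-\mathbb EX)/\varsigma$ differs from the standard normal one, at every point, by at most $\mathbb E|X-\mathbb EX|^3/(\varsigma^3\sqrt M)$.
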